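\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{theo}{Theorem}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cas}{cas}

\title{A sharp oracle inequality with optimal remainder\\
for the low-rank matrix single index model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove an oracle inequality with leading constant one for the low-rank matrix single index model. The design is only assumed to be bounded, and the model may be misspecified. One estimator adapts to the rank and to the complexity of the link, and minimax lower bounds match its remainder up to constants. The cost of an index of rank $r$ in dimension $d$ is not always $rd\log n/n$. For trigonometric links, the factor $\log n$ can become $\log\log n$ or disappear. For Sobolev links of order $k$ and covariates in the Frobenius unit ball, it disappears once $(rd)^{k+1/2}\ge n$.
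\end{abstract}

\section{Introduction}

We observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)\in\R^{d\times d}\times\R$ with
\begin{equation}\label{model}
Y=g^\star(X)+\epsilon,\qquad \E[\epsilon\mid X]=0 .
\end{equation}
The low-rank matrix single index model postulates that $g^\star=f^\star(\ip{\cdot}{B^\star})$, where $\ip XB=\mathrm{trace}(XB)$ and the link $f^\star$ is unknown. The matrix $B^\star$ belongs to the set $\cS_r$ of symmetric matrices with Frobenius norm one and rank at most $r$. The risk of a predictor $g$ and its empirical version are
\[
R(g)=\E(Y-g(X))^2,\qquad r_n(g)=\frac1n\sum_{i=1}^n(Y_i-g(X_i))^2 .
\]
We write $R(B,f)$ when $g=f(\ip{\cdot}{B})$, and $R^\star=R(g^\star)$.

Matrix single index models are used for brain connectivity data in \cite{weaver}. Recovery of the index is studied in \cite{fan}, and a bandit version in \cite{liu}. The work closest to ours is that of Mai \cite{mai}, which builds on the PAC-Bayesian analysis of Alquier and Biau \cite{ab}. For an oracle of rank $r$ whose link uses $M$ dictionary elements, Theorem 2.1 of \cite{mai} bounds the excess risk by a constant multiple of the excess risk of the oracle, plus a remainder of order
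\begin{equation}\label{old}
\frac{M\log n+rd\log n+d\log d\,\log n+\log(2/\delta)}{n}.
\end{equation}
Steffen \cite{steffen} later treated misspecified sparse multi-index models, with a leading constant that can be any number larger than one and with logarithmic factors on both the link and the index. For a vector index of fixed dimension, the optimal nonparametric rate was obtained in \cite{gl}.

We bring the leading constant down to one and determine the optimal remainder. If $\|X\|_F\le\kappa$, then for a general dictionary \eqref{old} is replaced by
\begin{equation}\label{new}
\frac{(M\wedge n^{1/4})+rd\log\big(1+\frac{\kappa\sqrt n}{rd}\big)+\log(2/\delta)}{n}.
\end{equation}
The middle term of the numerator never exceeds $\kappa\sqrt n$. If the entries of $X$ are bounded by one, we take $\kappa=d$ and this term equals $rd\log(1+\sqrt n/r)$. We also find the optimal remainders for the two examples of \cite{mai}, trigonometric polynomials and Sobolev ellipsoids. There the cost of the index can be smaller still.

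Our estimator is a variant of Audibert's star algorithm \cite{audibert}, with ingredients from $Q$-aggregation \cite{lr} and the midpoint estimator analysed in \cite{krv}. We study it through the offset processes of \cite{lrs}. The main work is a sharp bound on the \emph{local} entropy of the model under an arbitrary design; global entropy bounds for ridge functions in the uniform norm are in \cite{muv}. We cut $\cS_r$ into cells on which the model is nearly a polynomial image, and cover these images using random hyperplanes, as in \cite{pv}, and Warren's theorem \cite{warren}. The covering bound of \cite{zk} for polynomial images would lose a factor $\log n$ here. Our lower bounds use sinusoidal ridge functions, as in \cite{kb}, and the superoscillation of band-limited functions \cite{berry}.

\section{Main result}

\subsection{Method}

We work in model \eqref{model} under two assumptions, whose constants are known.

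\medskip
\noindent\textbf{Assumption N.} For some $\sigma,L>0$ and every integer $m\ge2$, $\E[|\epsilon|^m\mid X]\le\frac{m!}2\sigma^2L^{m-2}$.

\medskip
\noindent\textbf{Assumption B.} For some $\kappa,C\ge1$, the covariate lies almost surely in $\cX=\{x:\|x\|_F\le\kappa\}$, and $|g^\star|\le C$.

\medskip
The choice $\kappa=d$ covers the entrywise bound $\|X\|_\infty\le1$ of \cite{mai}. The choice $\kappa=1$ keeps every index $\ip XB$ in $[-1,1]$. No constant below depends on $\kappa$.

A \emph{dictionary} is a sequence of functions $\varphi_j:\R\to[-1,1]$ such that $\varphi_j$ is $jC_\phi$-Lipschitz. We take $C_\phi\ge2$ without loss of generality. Functions given only on $[-1,1]$ can be extended by constants. The trigonometric dictionary is $e_1=1$, $e_{2j}(t)=\cos(\pi jt)$, $e_{2j+1}(t)=\sin(\pi jt)$. For $1\le M\le n$ and real $k\ge2$, we consider three types of link classes:
\begin{gather*}
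\cF_M=\Big\{\sum_{j\le M}\beta_j\varphi_j:\sum_j j|\beta_j|\le C\Big\},\qquad
\cT_M=\Big\{\sum_{j\le M}\beta_je_j:\sum_j j|\beta_j|\le C\Big\},\\
\cW_k=\Big\{\sum_{j\ge1}\beta_je_j:\sum_j j^{2k}\beta_j^2\le 6C^2/\pi^2\Big\}.
\end{gather*}
By the Cauchy--Schwarz inequality, $\sum_j j|\beta_j|\le C$ on $\cW_k$ too. Hence all these links are bounded by $C$ and $CC_\phi$-Lipschitz.

For a link class $\cH$ and $1\le r\le d$, let $\cG(\cH,r)=\{f(\ip\cdot B):f\in\cH,\ B\in\cS_r\}$ and put
\[
p=rd,\qquad v=\frac np,\qquad w=\frac\kappa{\sqrt p},\qquad z=w\sqrt v=\frac{\kappa\sqrt n}{p}.
\]
The complexity of $\cG(\cH,r)$ is
\begin{equation}\label{gamma}
\Gamma(\cH,r)=\ell+p\log\big(1+(z\wedge\omega)\big),
\end{equation}
where $\ell$ and $\omega$ are given by the following table.
\[
\renewcommand{\arraystretch}{1.9}
\begin{array}{c|c|c}
\cH&\ell&\omega\\\hline
\cF_M&M\wedge n^{1/4}&\infty\\
\cT_M&M\wedge n^{1/4}&1+Mw+\dfrac{\log(e+z)}{\log(e+1/(Mw))}\\
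\cW_k&n^{1/(2k+1)}&1+w\,v^{1/(2k-1)}
\end{array}
\]
Informally, a design that spreads over $p$ directions gives an index of size $w$. The number $z\wedge\omega$ measures how many detectable oscillations the link can make in a window of that size.

Call a rank $r$ \emph{admissible} if $rd\le\kappa\sqrt n$ or $r=d$. Let $\cG$ be the union of the classes $\cG(\cH,r)$ over all $\cH$ and all admissible $r$. For $g\in\cG$, let $\Delta(g)$ be the least value of $\lceil c_\cH\Gamma(\cH,r)\rceil$ among those classes that contain $g$. Here $c_\cH\ge1$ is the constant of Lemma \ref{size}. It depends only on $C$ and $C_\phi$, and also on $k$ when $\cH=\cW_k$.

Given $K>0$, put $\mathrm{crit}(g)=r_n(g)+K\Delta(g)/n$. The procedure has two steps.
\begin{enumerate}
\item Let $\hat g_1=\hat f(\ip\cdot{\hat B})$ minimize $\mathrm{crit}(g)$ over $\cG$, up to $1/n$.
\item Let $\hat g_2$ minimize $\mathrm{crit}(g)-\frac1{4n}\sum_i(g-\hat g_1)^2(X_i)$ over $\cG$, up to $1/n$.
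\end{enumerate}
The final predictor is $\hat g=(\hat g_1+\hat g_2)/2$. The level sets of $\Delta$ are separable for the uniform norm on $\cX$, so both choices can be made measurably.

\subsection{Theoretical results}

Our main theorem makes no structural assumption on $g^\star$.

\begin{theo}\label{upper}
Let Assumptions N and B hold. There is a choice of $K$, depending only on $C,\sigma,L$, such that for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
R(\hat g)\le\mathcal O:=\inf_{\cH,\ 1\le r\le d}\Big\{\inf_{B\in\cS_r,\,f\in\cH}R(B,f)+3Kc_\cH\frac{\Gamma(\cH,r)}n\Big\}+K\frac{\log(2/\delta)}n ,
\]
where $\cH$ ranges over all the classes $\cF_M$, $\cT_M$ and $\cW_k$. On the same event,
\[
R(\hat B,\hat f)-R^\star\le194\,(\mathcal O-R^\star).
\]
\end{theo}

Taking $\cH=\cF_M$ gives \eqref{new}. The second inequality has the same form as the one in \cite{mai}, so the improved remainder is also achieved by a single pair $(\hat B,\hat f)$.

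The remainder cannot be improved, even if the model is well specified and $\cH$ and $r$ are known. The truncation at one in the next theorem is unavoidable, since the zero predictor has excess risk at most $C^2$.

\begin{theo}\label{lower}
Let $n\ge1$, $d\ge4$, $1\le r\le d$ and $\kappa\ge1$. Let the noise be $\mathcal N(0,(\sigma\wedge L)^2)$, independent of $X$. Let $\cH$ be one of the following:
\begin{itemize}
\item $\cF_M$, for a suitable dictionary that may depend on $n,d,r,M,\kappa$;
\item $\cT_M$ with $M\ge\max(3,\log n)$;
\item $\cW_k$.
\end{itemize}
There is a law of $X$ with entries bounded by $\kappa/d$, hence with $\|X\|_F\le\kappa$, such that every estimator $\tilde g$ satisfies
\[
\sup_{g^\star\in\cG(\cH,r)}\PP\Big(R(\tilde g)-R^\star\ge c\min\Big\{1,\frac{\Gamma(\cH,r)}n\Big\}\Big)\ge\frac14 .
\]
The constant $c>0$ depends only on $\sigma\wedge L$, and also on $k$ when $\cH=\cW_k$.
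\end{theo}

As an example, take $\kappa=1$, $rd\asymp n^{a}$ and $M\asymp(rd)^{b}$, with fixed $0<a<1/2$ and $0<b\le1$. The optimal remainder for $\cT_M$ is then of order
\[
\frac{rd}n\quad\text{if }b<\tfrac12,\qquad
\frac{rd\log\log n}n\quad\text{if }b=\tfrac12,\qquad
\frac{rd\log n}n\quad\text{if }b>\tfrac12 .
\]

For Sobolev links we obtain the minimax rate, adaptively in $k$ and $r$. Unlike Corollary 2.1 of \cite{mai}, this does not require $\ip X{B^\star}$ to have a density.

\begin{cor}\label{sobolev}
Let Assumptions N and B hold, with $g^\star\in\cG(\cW_k,r)$. Put
\[
\psi_n=n^{-\frac{2k}{2k+1}}+
\begin{cases}
\min\Big\{\dfrac{rd}n\log\Big(e+\dfrac n{(rd)^{k+1/2}}\Big),\dfrac1{\sqrt n}\Big\}&\text{if }\kappa=1,\\[3mm]
\min\Big\{\dfrac{rd}n\log\Big(1+\dfrac{\sqrt n}r\Big),1\Big\}&\text{if }\kappa=d.
\end{cases}
\]
With probability at least $1-\delta$, $R(\hat B,\hat f)-R^\star\le\Xi\,(\psi_n+\log(2/\delta)/n)$, where $\Xi$ depends only on $C,C_\phi,\sigma,L,k$. For $d\ge4$, the rate $\psi_n$ is optimal in the sense of Theorem \ref{lower}.
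\end{cor}

Optimality refers to the worst bounded design, and we do not claim it for $\cT_M$ with $M<\max(3,\log n)$. We also make no claim that the estimator can be computed in polynomial time.

\section{Proofs}

We write $\lesssim$ for inequalities up to a constant with the dependence allowed in the statement being proved. For $y\in\R^n$, put $\|y\|_q=(n^{-1}\sum_i|y_i|^q)^{1/q}$ and $\|y\|_\infty=\max_i|y_i|$. The Euclidean norm is $|y|$. Let $H_q(V,u)$ be the logarithm of the least number of $\|\cdot\|_q$-balls of radius $u$ that cover $V$. The variables $\varsigma_i$ are independent random signs, and the $\xi_i$ are independent with density $e^{-|t|}/2$.

The first lemma collects the published results that we use.

\begin{lem}\label{known}
The following statements hold, with $c$ an absolute constant.
\begin{enumerate}
\item[(a)] \emph{(Chaining, \cite[Theorem 3.5]{dirksen}.)} For bounded $V\subset\R^n$, the variable $Z=\sup_{y\in V}\sum_i\xi_iy_i$ satisfies
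\[
\E Z\le c\sqrt n\int_0^\infty\sqrt{H_2(V,u)}\,du+c\int_0^\infty H_\infty(V,u)\,du .
\]
\item[(b)] \emph{(Concentration, \cite{bl}.)} If $|y|\le\rho$ and $\|y\|_\infty\le b$ on $V$, then $\PP(Z>\E Z+c\rho\sqrt t+cbt)\le e^{-t}$ for all $t>0$. Consequently $\E e^{\lambda(Z-\E Z)}\le2e^{c^2\lambda^2\rho^2}$ for $0\le\lambda\le1/(4cb)$.
\item[(c)] \emph{(Contraction, \cite[proof of Theorem 4.12]{lt}.)} Let $\Phi$ be convex and nondecreasing, and let the $\chi_i$ be $A$-Lipschitz with $\chi_i(0)=0$. For suprema over a bounded set of vectors $(t_0,\dots,t_n)$,
\[
\E\Phi\Big(\sup\Big[t_0+\sum_{i=1}^n\varsigma_i\chi_i(t_i)\Big]\Big)\le\E\Phi\Big(\sup\Big[t_0+A\sum_{i=1}^n\varsigma_it_i\Big]\Big).
\]
\item[(d)] \emph{(Entropy.)} If $\|y_j\|_2\le1/j$ for all $j$, the absolutely convex hull $V$ of the $y_j$ has $H_2(V,u)\le cu^{-2/3}$ \cite{bp}. The entropy of $\cW_k$ in the uniform norm is at most $c(k,C)u^{-1/k}$ \cite{bs}. For $\eta\le1$, the set $\cS_r$ is covered by $(9/\eta)^{3p}$ Frobenius balls of radius $\eta$ \cite[Lemma 3.1]{cp}.
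\item[(e)] \emph{(Warren, \cite[Theorem 2]{warren}.)} Given $T\ge m$ polynomials of degree at most $D$ on $\R^m$, the set where none vanishes has at most $(8eDT/m)^m$ connected components.
\end{enumerate}
\end{lem}

Say that a class $\cG'$ of functions bounded by $C$ has \emph{size at most $\Delta$} if the following holds. For all $x_1,\dots,x_n\in\cX$, $y_0\in\R^n$ and $\rho\ge\sqrt{\Delta/n}$, the set
\begin{equation}\label{V}
V=\{y=(g(x_i))_{i\le n}:g\in\cG',\ \|y-y_0\|_2\le\rho\}
\end{equation}
is empty or satisfies $\E\sup_{y\in V}\sum_i\xi_iy_i\le\rho\sqrt{n\Delta}$. This property is preserved when $\Delta$ increases. The next lemma is the core of the upper bound, and is proved after Theorem \ref{upper}.

\begin{lem}\label{size}
The class $\cG(\cH,r)$ has size at most $c_\cH\Gamma(\cH,r)$. The constant $c_\cH\geq1$ depends only on $C$ and $C_\phi$, and also on $k$ when $\cH=\cW_k$.
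\end{lem}

\begin{lem}\label{offset}
Let $\cG'$ have size at most $\Delta\ge1$. Let $|g_0|\le C$, $\gamma>0$ and $x_1,\dots,x_n\in\cX$. Let the $\zeta_i$ be independent and centered, with $\PP(|\zeta_i|>A(1+t))\le e^{-t}$ for $t\geq0$. There are $\lambda_0,c>0$, depending only on $A,\gamma,C$, such that for $0\le\lambda\le\lambda_0$,
\[
\E\exp\Big(\lambda\sup_{h\in\cG'-g_0}\sum_i\big[\zeta_ih(x_i)-\gamma h(x_i)^2\big]\Big)\le e^{c\Delta}.
\]
\end{lem}

\begin{proof}
Let $\Phi$ be convex on $\R^n$, and take products of vectors coordinatewise. The map $a\mapsto\E\Phi(\varsigma a)$ is convex and even in each coordinate, so it is nondecreasing in each $|a_i|$. Symmetrization, the tail bound and Jensen's inequality give
\[
\E\Phi(\zeta)\le\E\Phi(2\varsigma\zeta)\le\E\Phi\big((2A\varsigma_i(1+|\xi_i|))_i\big)
\le\tfrac12\E\Phi(4A\varsigma)+\tfrac12\E\Phi(4A\xi)\le\E\Phi(4A\xi).
\]
After changing $\lambda$ and $\gamma$, we may therefore assume that $\zeta=\xi$ and $\gamma\le1$.

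For $j\ge0$, put $\rho_j=2^{j+4}\sqrt\Delta/\gamma$. Let $Z_j$ be the supremum of $\sum_i\xi_ih(x_i)$ over those $h$ with $\sum_ih(x_i)^2\le\rho_j^2$; empty sets are omitted. The size condition gives $\E Z_j\le\rho_j\sqrt\Delta\le\gamma\rho_j^2/16$. By Lemma \ref{known}(b), $\E e^{\lambda_0Z_j}\le2e^{\lambda_0\gamma\rho_j^2/8}$ for a small enough $\lambda_0$. The supremum in the statement is at most $\max\{Z_0,\sup_{j\ge1}(Z_j-\gamma\rho_j^2/4)\}$. Its exponential moment at $\lambda_0$ is thus at most
\[
2e^{\lambda_0\gamma\rho_0^2/8}+2\sum_{j\ge1}e^{-\lambda_0\gamma\rho_j^2/8}\le e^{c\Delta}.
\]
Jensen's inequality extends the bound to smaller $\lambda$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{upper}}]
\emph{Step 1: a countable family of models.}
Fix one of the three types of link classes, an admissible rank $r$ and an integer $j\ge1$. The union of the corresponding classes $\cG(\cH,r)$ with $c_\cH\Gamma(\cH,r)\le j$ is called a \emph{model of level $j$}. These classes are nested. By Lemma \ref{size} and monotone convergence, the model has size at most $j$. Each $g\in\cG$ lies in a model of level $\Delta(g)$.

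An admissible rank $r\ne d$ has $z\ge1$, so $\Gamma(\cH,r)\ge r/2$. Hence there are at most $3(2j+1)\le9j$ nonempty models of level $j$. If $r$ is not admissible, then $z<1$ and $\Gamma(\cH,d)\le\ell+\kappa\sqrt n\le2\Gamma(\cH,r)$. It follows that, for every rank $r$,
\begin{equation}\label{Delta}
\Delta(g)\le3c_\cH\Gamma(\cH,r)\qquad\text{for all }g\in\cG(\cH,r).
\end{equation}

\emph{Step 2: a deterministic inequality.}
Fix a nonrandom $g_0\in\cG$ that minimizes $R(g)+K\Delta(g)/n$ up to $1/n$. Let $P$ and $P_n$ denote the expectation and the empirical mean. For $g_1,g_2\in\cG$, put
\[
h_l=g_l-g_0,\qquad h=\frac{h_1+h_2}2,\qquad Q=h_1^2+h_2^2,\qquad \phi=h^2-2(g^\star-g_0)h .
\]
The squared loss of $(g_1+g_2)/2$ minus that of $g_0$ equals $\phi-2\epsilon h$.

Take $g_l=\hat g_l$. We have $r_n(\hat g)=\frac12r_n(\hat g_1)+\frac12r_n(\hat g_2)-\frac14P_n(h_1-h_2)^2$. Comparing with $g_0$ in both steps of the procedure gives
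\[
r_n(\hat g)+\frac K{2n}\big(\Delta(\hat g_1)+\Delta(\hat g_2)\big)\le\mathrm{crit}(g_0)+\frac1n-\frac18P_n\big[h_1^2+(h_1-h_2)^2\big].
\]
The last bracket is at least $Q/3$. Set $\gamma=1/96$ and $\Psi=\phi+2\gamma Q$. Since $P(\epsilon h)=0$, we obtain
\begin{equation}\label{basic}
R(\hat g)+\gamma PQ\le R(g_0)+\frac{K\Delta(g_0)+1}n-\frac K{2n}\big(\Delta(\hat g_1)+\Delta(\hat g_2)\big)+\frac{U_1+U_2}n ,
\end{equation}
where
\[
U_1=nP_n[\epsilon(h_1+h_2)-\gamma Q],\qquad U_2=n(P-P_n)\Psi-\gamma n(P+P_n)Q .
\]

\emph{Step 3: control of $U_1$ and $U_2$.}
Take suprema over $g_1,g_2$ in two given models of levels $j_1,j_2$. Conditionally on the design, Assumption N gives the tail bound of Lemma \ref{offset} with $A=2\max(\sigma,L)$. So $\sup U_1$ is a sum of two suprema covered by that lemma.

For $U_2$, use Jensen's inequality to replace $P$ by the empirical mean of an independent sample $(X_i')$. Exchanging $X_i$ and $X_i'$ leaves $Q(X_i)+Q(X_i')$ unchanged. Random exchanges and the Cauchy--Schwarz inequality therefore give
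\[
\E e^{\lambda\sup U_2}\le\E\exp\Big(2\lambda\sup\sum_i[\varsigma_i\Psi(X_i)-\gamma Q(X_i)]\Big).
\]
Write the summand as
\[
[\varsigma_i\phi-\tfrac\gamma2Q]+[2\gamma\varsigma_ih_1^2-\tfrac\gamma2h_1^2]+[2\gamma\varsigma_ih_2^2-\tfrac\gamma2h_2^2],
\]
and separate the three suprema by H\"older's inequality. Given $X_i$, the value $\phi(X_i)$ is an $8C$-Lipschitz function of $h(X_i)\in[-2C,2C]$ that vanishes at zero. The square is $4C$-Lipschitz on that interval. Lemma \ref{known}(c) thus replaces $\phi$ by $4C(h_1+h_2)$, and $\varsigma_ih_l^2$ by $4C\varsigma_ih_l$. All the resulting suprema are sums of suprema covered by Lemma \ref{offset}. One more use of H\"older's inequality gives
\[
\E e^{\lambda\sup(U_1+U_2)}\le e^{c(j_1+j_2)}
\]
for some $\lambda,c>0$ that depend only on $C,\sigma,L$.

\emph{Step 4: conclusion.}
We have $\sum_j9je^{-3j}\le1$. By Markov's inequality and a union bound, with probability at least $1-\delta$, all pairs of models satisfy
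\[
\sup(U_1+U_2)\le\lambda^{-1}\big[(c+3)(j_1+j_2)+\log(1/\delta)\big].
\]
Take $K=\max\{3,2(c+3)/\lambda\}$. Then \eqref{basic}, \eqref{Delta} and the choice of $g_0$ yield $R(\hat g)+\gamma PQ\le\mathcal O$. This proves the first claim. Since $R(\hat g)\ge R^\star$ and $R(g_0)\le\mathcal O$, we also get
\[
R(\hat g_1)-R^\star=P(\hat g_1-g^\star)^2\le2Ph_1^2+2(R(g_0)-R^\star)\le(2/\gamma+2)(\mathcal O-R^\star).\qedhere
\]
\end{proof}

The proof of Lemma \ref{size} rests on two covering bounds. Fix $x_1,\dots,x_n\in\cX$. For any matrix $B$, write $\|B\|_q=\|(\ip{x_i}B)_i\|_q$. The first bound follows the Gaussian proof of the dual Sudakov inequality \cite[Section 3.3]{lt}.

\begin{lem}\label{index}
Put $b_q=\sqrt q$ for $2\le q<\infty$, and $b_\infty=\sqrt{\log(1+v)}$. For all $u>0$,
\[
H_q(\cS_r,u)\le cp\log(e+wb_q/u),
\]
where $c$ is an absolute constant.
\end{lem}

\begin{proof}
Let $G$ be a standard Gaussian matrix. We claim that $\PP(\|G\|_q\le2\kappa b_q)\ge e^{-p}$. For finite $q$, this follows from $\E\|G\|_q\le\kappa\sqrt q$ and Markov's inequality. For $q=\infty$, \v Sid\'ak's inequality bounds the probability from below by $(1-\frac1{1+v})^n\ge e^{-p}$.

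Put $\tau=u/(4\kappa b_q)$ and $\eta=\min(1,\tau\sqrt p)$. Consider matrices of Frobenius norm at most $\eta$ whose mutual $\|\cdot\|_q$-distances exceed $u$. The $\|\cdot\|_q$-balls of radius $u/2$ around them are disjoint. By the Gaussian shift formula and symmetry, each ball contains $\tau G$ with probability at least $e^{-p-\eta^2/(2\tau^2)}\ge e^{-3p/2}$. So any Frobenius ball of radius $\eta$ is covered by $e^{3p/2}$ balls of radius $u$. It remains to cover $\cS_r$ by $(9/\eta)^{3p}$ Frobenius balls, where $1/\eta=\max(1,4wb_q/u)$.
\end{proof}

In the second bound, it matters that $n$ does not appear and that $\log D$ is not multiplied by $M$.

\begin{lem}\label{poly}
Let $M\ge0$ and $m,D\ge1$. Let $F(\beta,\theta)\in\R^n$ be affine in $\beta\in\R^M$, with coefficients that are polynomials of degree at most $D$ in $\theta\in\R^m$. Let $V$ be the intersection of the image of $F$ with a $\|\cdot\|_2$-ball of radius $\rho$. For $t\ge1$,
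\[
H_2(V,\rho/t)\le c(M+m)\log(et)+cm\log D,
\]
where $c$ is an absolute constant.
\end{lem}

\begin{proof}
After translation and scaling, it suffices to bound the number $N$ of points $y_l=F(\beta^l,\theta^l)$ with $|y_l|\le1$ and mutual Euclidean distances larger than $1/t$. By rescaling $\beta$, assume that all $\beta^l$ lie in $(-1,1)^M$.

Two vectors $(y_l,1)$ and $(y_{l'},1)$ have length at most $\sqrt2$ and span a parallelogram of area at least $1/t$. Their angle is therefore at least $1/(2t)$. A Gaussian linear form gives them opposite signs with probability at least $1/(2\pi t)$. By a union bound, there exist $T=m+\lceil4\pi t\log N\rceil$ affine forms on $\R^n$ that give the $y_l$ distinct sign vectors in $\{-1,1\}^T$.

Let $\mathsf T$ be the Chebyshev polynomial of degree $D$. The zeros of $1-\mathsf T^2$ cut $(-1,1)$ into $D$ intervals, each of which $\mathsf T$ maps onto $(-1,1)$. Compose the affine forms with $F$, substitute $\beta_j=\mathsf T(a_j)$, and add the $M$ polynomials $1-\mathsf T(a_j)^2$. This gives $T+M$ polynomials of degree at most $2D$ in the $m_0=M+m$ variables $(a,\theta)$.

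Each $(\beta^l,\theta^l)$ has $D^M$ preimages. Any two of these $ND^M$ points differ in their sign vector or in the interval that contains some $a_j$. Hence they lie in different components of the set where no polynomial vanishes. Lemma \ref{known}(e) gives
\[
ND^M\le\big(16eD(T+M)/m_0\big)^{m_0}.
\]
With $x=(\log N)/m_0$, this implies
\[
x\le\frac m{m_0}\log D+\log\big(16e(2+4\pi tx)\big)\le\frac m{m_0}\log D+\log(ct)+\frac x2 .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{size}}]
Write $\Gamma=\Gamma(\cH,r)$. Let $V$ be as in \eqref{V}, with $\cG'=\cG(\cH,r)$ and $\rho\ge\sqrt{\Gamma/n}$. It suffices to prove that
\[
W:=\E\sup_{y\in V}\sum_i\xi_iy_i\lesssim\rho\sqrt{n\Gamma}.
\]
In particular, the bound $W\lesssim\Gamma$ is enough.

\emph{Step 1: large $p$.}
Let $(\varphi_j)$ be the dictionary underlying $\cH$, and put
\[
Z_j=\frac1j\sup_{\|B\|_F\le1}\Big|\sum_i\xi_i\varphi_j(\ip{x_i}B)\Big| .
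\]
Then $W\le C\,\E\sup_jZ_j$. Subtracting $\varphi_j(0)$ and applying contraction given $(|\xi_i|)_i$, we get
\[
\E Z_j\le\E\Big|\sum_i\xi_i\Big|+2C_\phi\E\Big\|\sum_i\xi_ix_i\Big\|_F\lesssim\kappa\sqrt n .
\]
The Efron--Stein inequality gives $\mathrm{Var}\,Z_j\le2n/j^2$. Hence
\[
\E\sup_jZ_j\le\sup_j\E Z_j+\Big(\sum_j\mathrm{Var}\,Z_j\Big)^{1/2}\lesssim\kappa\sqrt n=pz .
\]
If $z\le1$, this shows that $W\lesssim\Gamma$. If $z>1$ and $p>n$, then $W\le Cn\lesssim\Gamma$.

From now on, assume $z\geq1$ and $v\ge1$, so that $\Gamma\ge\ell+p/2$. For $0<u\le\rho$, put $t=\rho/u$. Then
\begin{equation}\label{u}
1/u\le2t\sqrt v\qquad\text{and}\qquad1/u\le t\sqrt{n/\ell}.
\end{equation}
Steps 2--4 will show that
\begin{equation}\label{local}
H_2(V,u)\lesssim t\,\Gamma .
\end{equation}

\emph{Step 2: the bound involving $z$.}
Cover $\cS_r$ in $\|\cdot\|_2$ at radius $u/(2CC_\phi)$. By Lemma \ref{index} and \eqref{u}, the entropy is $\lesssim p\log(e+tz)$. Replacing $B$ by its center $B_0$ moves the vector of predictions by at most $u/2$. For each center, it remains to cover at radius $u/2$ the vectors $(f(\ip{x_i}{B_0}))_i$ that are within $2\rho$ of $y_0$.
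\begin{itemize}
\item For $\cF_M$ or $\cT_M$ with $M\le n^{1/4}$, they lie in a space of dimension at most $M$. The entropy is $\lesssim M\log(et)\le t\ell$.
\item For $\cF_M$ or $\cT_M$ with $M>n^{1/4}$, Lemma \ref{known}(d) gives entropy $\lesssim u^{-2/3}\le t(n/\ell)^{1/3}=t\ell$.
\item For $\cW_k$, it gives entropy $\lesssim u^{-1/k}\le t(n/\ell)^{1/(2k)}=t\ell$.
\end{itemize}
Thus $H_2(V,u)\lesssim t(\ell+p\log(1+z))$ in all cases. This proves \eqref{local} for $\cF_M$. It also proves it for $\cT_M$ with $M>n^{1/4}$, because then $\omega\ge Mw\ge\sqrt z$. In the remaining cases, we prove the same bound with $\omega$ in place of $z$.

We use the following observation. Replace $f(\ip{x_i}B)$ by the Taylor polynomial of $f$ of degree $D-1$ around $\ip{x_i}{B_0}$. The error in $\|\cdot\|_2$ is at most
\begin{equation}\label{taylor}
\sup|f^{(D)}|\cdot\|B-B_0\|_{2D}^D .
\end{equation}
If we write $B=A_1A_2^\top$ with $A_1,A_2\in\R^{d\times r}$, the vector of Taylor polynomials has degree at most $2D$ in $2p$ variables. It is also linear in the coefficients of $f$.

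\emph{Step 3: $\cT_M$ with $M\le n^{1/4}$.}
Put
\[
a=Mw,\qquad b=e+1/a,\qquad D=\Big\lceil1+\log(4Ct)+\frac{\log(e+z)}{\log b}\Big\rceil\lesssim t\omega .
\]
Cover $\cS_r$ in $\|\cdot\|_{2D}$ at radius $1/(2Mb)$. By Lemma \ref{index}, the entropy is
\[
\lesssim p\log\big(e+2(ea+1)\sqrt{2D}\big)\lesssim p\log(et\omega).
\]
On $\cT_M$ we have $\sup|f^{(D)}|\le C(2M)^D/M$. Also $b^D\ge4Ctz/a\ge2C/(Mu)$ by \eqref{u}. So the error \eqref{taylor} is at most $Cb^{-D}/M\le u/2$. For each center, Lemma \ref{poly} covers the Taylor vectors within $2\rho$ of $y_0$ at radius $u/2$, with entropy $\lesssim(M+p)\log(et)+p\log(2D)$. The total is $\lesssim t(\ell+p\log(1+\omega))$.

\emph{Step 4: $\cW_k$.}
Put $s=k-1/2$, $D=\lceil k\rceil$ and $J=\lceil(8C/u)^{1/s}\rceil$. Take a uniform $u/4$-net inside $\cW_k$. As in Step 2, its entropy is $\lesssim t\ell$. Truncate each element of the net after $J$ coefficients. By the Cauchy--Schwarz inequality, the truncation error is at most $CJ^{-s}\le u/8$, and the truncated function satisfies $\sup|f^{(D)}|\le C2^DJ^{D-s}$.

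Cover $\cS_r$ in $\|\cdot\|_{2D}$ at radius $1/(2J)$. Since $wJ\lesssim t\omega$ by \eqref{u}, the entropy is $\lesssim p\log(et\omega)$. The error \eqref{taylor} is at most $CJ^{-s}\le u/8$, so the three approximations together cost at most $u/2$. For each truncated function and each center, apply Lemma \ref{poly} with $M=0$. The total entropy is again $\lesssim t(\ell+p\log(1+\omega))$. This completes the proof of \eqref{local}.

\emph{Step 5: the uniform entropy.}
We have $H_\infty(V,u)=0$ for $u\ge C$. For $u<C$, combine a uniform $u/2$-net of $\cH$ with a cover of $\cS_r$ in $\|\cdot\|_\infty$ at radius $u/(2CC_\phi)$.

The entropy of $\cW_k$ has a bounded integral, because $k>1$. In $\cF_M$ and $\cT_M$, the terms with $j>4C/u$ contribute at most $u/4$. A volume bound then gives entropy at most $(M\wedge\frac{4C}u)\log\frac{12C}u$. Its integral is $\lesssim\log^2(eM)\lesssim\ell$, since $M\le n$. Together with Lemma \ref{index}, this yields
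\[
\int_0^\infty H_\infty(V,u)\,du\lesssim\ell+p\log(e+wb_\infty).
\]
We check that the right side is $\lesssim\Gamma$. In all cases, $wb_\infty\le w\sqrt v=z$. For $\cW_k$, we have $b_\infty\lesssim v^{1/(2k-1)}$, so $wb_\infty\lesssim\omega$. For $\cT_M$, the inequality $1+v\le(e+z)^2(e+1/w)^2$ gives
\[
w^2b_\infty^2\le2w^2\log(e+1/w)\,\omega\lesssim\omega^3 .
\]
Finally, Lemma \ref{known}(a) and \eqref{local} give
\[
W\lesssim\sqrt n\int_0^\rho\sqrt{\Gamma\rho/u}\,du+\Gamma\lesssim\rho\sqrt{n\Gamma}.\qedhere
\]
\end{proof}

We turn to Theorem \ref{lower}. Call $\psi$ a \emph{lower bound} if its conclusion holds with $\psi$ in place of $\min\{1,\Gamma/n\}$. A sum of a bounded number of lower bounds is a lower bound, since we may use the construction for the largest one.

We use Fano's inequality in the following form.
\begin{itemize}
\item[(F)] Suppose that, for a design with entries bounded by $\kappa/d$, the class $\cG(\cH,r)$ contains $N\ge4$ functions with mutual $L^2$-distances in $[\varrho/24,\varrho]$. Then $\min\{\varrho^2,(\log N)/n\}$ is a lower bound.
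\end{itemize}
Indeed, $\cH$ is stable under multiplication by numbers in $[0,1]$. Shrink the links, if necessary, until $n\varrho^2/(2(\sigma\wedge L)^2)\le\frac14\log N$. The left side bounds all the Kullback--Leibler divergences. So every test errs with probability at least $1/4$ under one of the hypotheses, and (F) follows.

Let $\cas=\cos+\sin$. Let $Z$ be uniform on $[-1,1]^q$, and put $S_\theta=Z^\top\theta$ for $\theta\in\R^q$ with $|\theta|\le1$. Put $d'=\lfloor d/2\rfloor$, $r'=\max(1,\lfloor r/2\rfloor)$ and $q_0=r'd'-1$, so that $p/18\le q_0\le p$.

\begin{lem}\label{osc}
Let $1\le q\le q_0$, $0<\tau\le\kappa/(9\sqrt q)$ and $\alpha,\nu>0$. Put $\eta=\min(1,\nu/4)$. Suppose that some $f\in\cH$ satisfies
\[
\|f(\tau S_\theta)-\alpha\cas(\nu S_\theta)\|_{L^2}\le\alpha\eta/8\qquad\text{for all }|\theta|\le1 .
\]
Then $\min\{\alpha^2,\ \alpha^2\nu^2,\ q\log(e+\nu)/n\}$ is a lower bound.
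\end{lem}

\begin{proof}
We first realize $\tau S_\theta$ as an index. Put $m_1=\lfloor q_0/q\rfloor$ and $m_2=\lfloor d'/r'\rfloor$. Then $m_1m_2\ge d'^2/(8q)\ge d^2/(72q)$. Define three matrices of size $d'\times r'$.
\begin{itemize}
\item $\Theta$ contains each $\theta_j/\sqrt{m_1}$ in $m_1$ fixed positions, $\sqrt{1-|\theta|^2}$ in one more position, and zeros elsewhere.
\item $A$ contains $Z_j$ in the positions assigned to $\theta_j$, and zeros elsewhere.
\item The columns of $E$ are the indicators of disjoint sets of $m_2$ rows, divided by $\sqrt{m_2}$.
\end{itemize}
For $0<\mu\le\kappa\sqrt{m_2}/d$, set
\[
X=\mu\begin{pmatrix}0&EA^\top\\AE^\top&0\end{pmatrix},\qquad
B_\theta=\frac1{\sqrt2}\begin{pmatrix}0&E\Theta^\top\\\Theta E^\top&0\end{pmatrix}.
\]
If $r=1$, use $B_\theta=\frac12\binom E\Theta\binom E\Theta^{\!\top}$ instead. The entries of $X$ are bounded by $\kappa/d$, and $B_\theta\in\cS_r$. Moreover $\ip X{B_\theta}=c_r\mu\sqrt{m_1}S_\theta$, where $c_1=1$ and $c_r=\sqrt2$ for $r\ge2$. So $\mu$ can be chosen to make $\ip X{B_\theta}=\tau S_\theta$.

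We have $\cas a\,\cas b=\cos(a-b)+\sin(a+b)$, and $Z$ is symmetric. With $y=\nu(\theta-\theta')$, this gives
\[
\|\cas(\nu S_\theta)-\cas(\nu S_{\theta'})\|_{L^2}^2=2-2\,\E\cos(Z^\top y)=2-2\prod_j\frac{\sin y_j}{y_j}.
\]
This quantity is at most $\min(4,|y|^2/3)$. Since $|\sin t/t|\le(1+t^2/3)^{-1/2}$, it is at least $2-2(1+|y|^2/3)^{-1/2}\ge\frac14\min(1,|y|^2)$.

The unit ball contains an $(\eta/\nu)$-separated set of at least $(\nu/\eta)^q=\max(4,\nu)^q$ points. The corresponding functions $f(\tau S_\theta)$ have mutual distances in $[\alpha\eta/4,6\alpha\eta]$. Now apply (F).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{lower}}]
Put $\Lambda(\Omega)=\min\{1,v^{-1}\log(1+(z\wedge\Omega))\}$. It suffices to show that $\ell/n$ and $\Lambda(\omega)$ are lower bounds. By considering separately the case $z\le\max(1,\Omega,\Omega')$, one sees that
\begin{equation}\label{split}
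\Lambda(\omega)\le\Lambda(1)+\Lambda(\Omega)+\Lambda(\Omega')\qquad\text{whenever }1+\omega\le2(1+\Omega)(1+\Omega').
\end{equation}

\emph{Step 1: the link term.}
Let $B$ have all entries equal to $1/d$, and let $X=UB$ with $U$ uniform on $[-1,1]$. Then $B\in\cS_1$ and $\ip XB=U$. Put $J=\lfloor\ell\rfloor$. Consider the links $\alpha\sum_{j\le J}\beta_je_j$, where $\beta$ ranges over a $1/4$-separated set of $4^J$ points in the unit ball. They lie in $\cT_M$ for $\alpha=J^{-3/2}$, and in $\cW_k$ for $\alpha=J^{-k}/2$. In both cases $\alpha^2\gtrsim J/n$. By (F), $\ell/n$ is a lower bound. For $\cF_M$, use the trigonometric dictionary.

\emph{Step 2: the index term without a logarithm.}
For a small constant $\alpha$, the link $\alpha\cas(\pi t)$ lies in $\cT_M$ and in $\cW_k$. Apply Lemma \ref{osc} with
\[
q=\min(q_0,\lfloor\kappa\sqrt n\rfloor),\qquad\tau=\kappa/(9\sqrt q),\qquad\nu=\pi\tau .
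\]
Since $\kappa^2/q\ge q/n$ and $q\gtrsim p(1\wedge z)$, we get the lower bound $\min\{1,(1\wedge z)/v\}$. Hence $\Lambda(\Omega)$ is a lower bound whenever $z\wedge\Omega$ is at most a fixed constant.

In the remaining steps we take $q=q_0$, so that every $\tau\le w/9$ is allowed.

\emph{Step 3: ordinary oscillations.}
We show that $\Lambda(Mw)$ is a lower bound for $\cT_M$ whenever $M\ge3$. By Step 2, we may assume that $\Omega:=z\wedge Mw\ge1$. Put
\[
J=\max\big(1,\lfloor\sqrt\Omega/(3w)\rfloor\big),\qquad\alpha=1/(5J),\qquad f(t)=\alpha\cas(\pi Jt).
\]
Then $2J+1\le M$ and $f\in\cT_M$. Take $\tau=w/9$ and $\nu=\pi J\tau\gtrsim\sqrt\Omega$. Since $w^2=z^2/v\ge\Omega^2/v$, we have $\alpha^2\gtrsim\min(1,\Omega/v)$. Lemma \ref{osc} gives the claim.

For $\cF_M$, run Step 2 if $z\le1$, and the present step with $\Omega=z$ otherwise. The link used is bounded by one and $1$-Lipschitz, so we may take it as $\varphi_1$. This finishes the proof for $\cF_M$.

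\emph{Step 4: superoscillations.}
Let $\cH=\cT_M$, and put
\[
a=Mw,\qquad b=e+1/a,\qquad\Omega=\frac{\log(e+z)}{\log b},\qquad\nu=\Omega^{1/5}.
\]
By \eqref{split} and Steps 2--3, it remains to show that $\Lambda(\Omega)$ is a lower bound. By Step 2, we may assume that $\nu$ exceeds a large absolute constant. Then $z\ge\Omega$ and $\log z\ge\frac12\nu^5\log b$. If $a\ge\nu$, then $\Lambda(\Omega)\le5\Lambda(a)$ and Step 3 applies.

Assume therefore that $a<\nu$. Then $z\le\nu\sqrt n$, so $\nu^5\le\log(4\nu)+\frac12\log n$. As $M\ge\log n$, this forces $M\ge\nu^5$. Put
\[
D=\lceil\nu^3\rceil,\qquad J=\lfloor M/(3D)\rfloor,\qquad\tau=w/9,\qquad y=\pi J\tau,\qquad\alpha=\nu/\sqrt v .
\]
Then $y\asymp a/D\lesssim\nu^{-2}$ and $1\le\nu/y\le\nu^5b$. Let $\Pi$ be the Taylor polynomial of $\cas$ at zero of degree $D-1$, and define
\[
f(t)=\alpha\,\Pi\Big(\frac\nu y\sin(\pi Jt)\Big).
\]

We check that $f\in\cT_M$. It is a linear combination $\sum_j\beta_je_j$ with $j\le2J(D-1)+1\le M$. The coefficients of $\Pi$ are $\pm1/l!$, and the complex Fourier coefficients of a power of a sine have absolute sum one. Hence $\sum_j|\beta_j|\le4\alpha(\nu/y)^D$. Since $M\alpha=\nu a/z\le\nu^2/z$, for large $\nu$ we get
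\[
\log\sum_jj|\beta_j|\le\log(4\nu^2)+D\log(\nu^5b)-\log z\le\big(\nu^4-\tfrac12\nu^5\big)\log b\le0 .
\]

Next, let $S=S_\theta$ and $S'=\sin(yS)/y$, so that $f(\tau S)=\alpha\Pi(\nu S')$. We have $|S'|\le|S|$ and $|S-S'|\le y^2|S|^3/6$. Therefore
\[
|\Pi(\nu S')-\cas(\nu S)|\le\sqrt2\,\frac{(\nu|S|)^D}{D!}+\nu y^2|S|^3 .
\]
Khintchine's inequality gives $\|S\|_{L^m}\le\sqrt m$ for $m\ge2$. So the $L^2$-norm of the right side is $\lesssim(e\nu\sqrt{2/D})^D+\nu^{-3}$, and it is below $1/8$ for large $\nu$. Lemma \ref{osc} gives the lower bound $v^{-1}\log(e+\nu)\gtrsim\Lambda(\Omega)$. This finishes the proof for $\cT_M$.

\emph{Step 5: Sobolev links.}
Put $s=k-1/2$, $\bar w=w\wedge1$ and $\Omega=\bar wv^{1/(2s)}$. Inequality \eqref{split} applies with $\Omega'=w$. The class $\cW_k$ contains a constant multiple of the link of Step 3 for $M=3$, so $\Lambda(w)$ is a lower bound. It remains to treat $\Lambda(\Omega)$ when $\Omega\ge1$.

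Fix a smooth $\chi:\R\to[0,1]$ that equals one on $[-\frac12,\frac12]$ and has compact support in $(-1,1)$. Put $\tau=\bar w/36$ and $\nu=4\sqrt\Omega$. Let $f$ be the $2$-periodic function given on $[-1,1]$ by
\[
f(t)=\alpha\cas(\nu t/\tau)\,\chi(t/\bar w).
\]
For each integer $m\ge0$, Leibniz's rule gives $\|f^{(m)}\|_{L^2[-1,1]}\le c_m\alpha(\nu/\bar w)^m\bar w^{1/2}$. Parseval's identity and H\"older's inequality, used between $m=0$ and $m=\lceil k\rceil$, give
\[
\Big(\sum_jj^{2k}\beta_j^2\Big)^{1/2}\lesssim\alpha\nu^k\bar w^{-s}.
\]
So $f\in\cW_k$ for some $\alpha\asymp\bar w^s\nu^{-k}$, and then $\alpha^2\asymp\Omega^{k-1}/v\ge\Omega/v$.

We have $f(\tau S_\theta)=\alpha\cas(\nu S_\theta)$ unless $|S_\theta|>18$. By Chebyshev's inequality, that event has probability at most $1/972$. The $L^2$-error is thus at most $\alpha\sqrt{8/972}\le\alpha/8$. By Lemma \ref{osc}, $\Lambda(\Omega)$ is a lower bound.
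\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{sobolev}}]
The excess risk of $(\hat B,\hat f)$ never exceeds $4C^2$. By the two theorems, it suffices to check that $\min\{1,\Gamma(\cW_k,r)/n\}\asymp\psi_n$.

Let $\kappa=1$, so that $\omega=1+(n/p^{k+1/2})^{1/(2k-1)}$. If $z<1$, the second term of \eqref{gamma} is of order $pz=\sqrt n<p$. If $z\ge1$, then $\omega\le2z$. The term is then of order $p\log(e+n/p^{k+1/2})$, and it is at most $pz=\sqrt n$.

Let $\kappa=d$, so that $z=\sqrt n/r$ and $w\ge1$. Then $\omega\ge1+z^{2/(2k-1)}$, and the second term of \eqref{gamma} is of order $p\log(1+z)$.
\end{proof}

\end{document}
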